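# Detecting linked causal variants in unphased parent-child trios: sharp thresholds and sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The transmission mean test (TMT) uses unphased trios to test whether a locus is causal for a trait. When causal loci segregate independently, monotone genetic effects guarantee that the test has a signal to find. We ask what remains of this guarantee when the causal loci are linked to one another. We show that at least one causal locus keeps a correctly signed signal in every population if and only if the matrix $(1-2\theta_{cd})$ formed from the recombination fractions has largest eigenvalue below 2. We construct a weighted TMT that keeps its signal on every genetic map. We then bound the worst-case number of trios needed by any test when effects add across loci but vary among families. For a fixed number of tightly linked loci, this number has order $\sum_i\theta_i^{-1}$ if the parents are phased and $\prod_i\theta_i^{-2}$ if they are not. For $k$ equally spaced loci, with unphased parents and known parental origin of the child's alleles, it is linear in $k$ when $\theta>1-1/\sqrt2$ and exponential in $k$ when $\theta<1-1/\sqrt2$.

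**Keywords:** causal linkage, minimax testing, monotonicity, phase transition, potential outcomes, transmission mean test

## 1 Introduction

A useful test of genetic causality must resist confounding, and it must also respond when a causal effect is present. Tang, Cabreros and Storey [1] established both properties for their transmission mean test (TMT) and for the transmission disequilibrium test (TDT) [2], and the TMT has since been extended to nuclear families [3]. The first property comes from the randomness of meiosis. The second comes from a monotonicity assumption, which prevents effects of opposite sign from cancelling. Unlike the randomization tests in [4, 5], the TMT does not need phased genomes.

The analysis of linkage in [1] explains how a non-causal marker acquires signal from a causal neighbor. We consider the converse problem. When several linked loci are causal, each with a monotone effect, must the trait leave a signal at any of them? If it need not, can a different analysis of the same trios find it?

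It is known that linked variants can mask one another and that joint testing helps when their effects are fixed and additive [6]. Veller and Coop [7] derived the bias that other causal loci contribute to within-family estimates. Veller, Przeworski and Coop [8] studied the meaning of these estimates under heterogeneous effects, and Goldsmith-Pinkham, Hull and Kolesár [9] described a related contamination among treatments in regression. These works concern the bias of particular estimators. To our knowledge, neither an exact condition for complete cancellation nor a limit on all tests has been given for this problem.

We make four contributions.

1. We characterize the genetic maps on which a monotone trait can be hidden from the TMT at every locus, allowing arbitrary epistasis.
2. We introduce a weighted TMT from which no such trait can be hidden.
3. For traits without epistasis, we show that its sample size is optimal, up to a polynomial factor, in any region of bounded length. The lower bound covers every procedure, including haplotype-based tests [10], and shows that omitting parental phase can have an exponential cost.
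4. We find the exact recombination fraction at which that cost begins. This transition is caused by the hidden phase. In related detection problems for Ising chains with known couplings, the strength of dependence produces no transition [11].

## 2 Theory and Methods

### 2.1 Data structure

**Genetic map.** Consider $k\ge2$ biallelic loci, in order along an autosome. Let $\theta_i\in(0,1/2)$ be the recombination fraction between loci $i$ and $i+1$, and write
$$\rho_i=1-2\theta_i=e^{-2x_i},\qquad L=\sum_{i=1}^{k-1}x_i .$$
Here $x_i$ is a distance in Morgans. Let $R$ be the symmetric matrix with entries $R_{cd}=1-2\theta_{cd}=\prod_{i=c}^{d-1}\rho_i$ for $c\le d$.

**Trio data.** For parent $s\in\{m,p\}$, let $Z^s\in\{0,1,2\}^k$ be the genotypes and $A^s\in\{0,1\}^k$ the transmitted alleles. The child has genotypes $G=A^m+A^p$ and trait $Y$. Define
$$T^s=2A^s-Z^s,\qquad X=T^m+T^p=2G-Z^m-Z^p .$$
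Thus $T^s_c$ is $+1$ or $-1$ when a heterozygous parent transmits allele 1 or 0, and it is zero for a homozygous parent. We observe $J$ independent trios from one population, in one of three forms:

- *Genotype data* consist of $(Y,Z^m,Z^p,G)$, as in [1].
- *Transmission data* also include $(A^m,A^p)$. This adds information only at loci where all three family members are heterozygous.
- *Phased data* further include the two haplotypes of each parent.

### 2.2 Model assumptions and potential outcomes

Let $Y(g)$, $g\in\{0,1,2\}^k$, be integrable potential outcomes with $Y=Y(G)$. Let $U$ collect the parental haplotypes and any other family-level variables. Its distribution is unrestricted, so population structure and non-random mating are allowed. Let $h^s\in\{-1,0,1\}^k$ be the difference between the two haplotypes of parent $s$.

**Assumption 1** (Meiosis). *We have $T^s_c=h^s_cS^s_c$. The vectors $S^m,S^p$ are independent of each other and of $(U,\{Y(g)\})$. Each is a Markov chain on $\{-1,1\}$ with a uniform start and switching probabilities $\theta_i$.*

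This is Haldane's model. It treats the $k$ loci as including all causal variants on their chromosome.

**Assumption 2** (Monotonicity). *The function $f_U(g)=\mathbb E[Y(g)\mid U]$ is non-decreasing in every coordinate.*

This is the multi-locus form of the condition $\alpha_0\le\alpha_1\le\alpha_2$ in [1]. We say that there is *no epistasis* if
$$f_U(g)=\gamma_U+\sum_c\alpha_{c,U}(g_c). \tag{1}$$

**Definition 1** (Effect and signal). *Let $Y^s_c(a)$ be the trait obtained by setting $A^s_c=a$ and leaving all other transmitted alleles unchanged. The effect and the signal at locus $c$ are*
$$B_c=\frac12\sum_s\mathbb E\big[\{Y^s_c(1)-Y^s_c(0)\}\,\mathcal I(Z^s_c=1)\big],\qquad D_c=\mathbb E[X_cY].$$
*The trait is masked if some $B_c$ is positive while every $D_c$ is zero.*

If a parent of either sex is heterozygous with probability $\omega_c>0$, then $B_c/\omega_c$ is the population version of the causal parameter $\delta_{\rm TMT}$ of [1]. The statistic $d_{\rm TMT}$ converges to $D_c/\omega_c$. The two agree when the causal loci are unlinked.

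For a dichotomous trait, $\mathbb E[X_c\mid Y=1]=D_c/\mathbb P(Y=1)$. Masking therefore also removes the signal of the TDT and of every polygenic TDT [12] formed from these loci.

### 2.3 When linkage can mask a trait

**Sign chains.** Call $T\in\{-1,1\}^n$ a *sign chain* if $T_1$ is uniform, the products $\zeta_i=T_iT_{i+1}$ are independent of each other and of $T_1$, and $\sigma_i=\mathbb E\zeta_i\in(-1,1)$.

Given $U$, a parent's transmissions at its $n$ heterozygous loci form a sign chain. We write $\theta_i'$ and $\rho_i'$ for the map quantities between consecutive heterozygous loci. Then $\sigma_i=\rho_i'$ if the two alleles coded 1 are on the same haplotype (*coupling*), and $\sigma_i=-\rho_i'$ otherwise (*repulsion*). Each of these intervals contains a different original interval, whose recombination fraction is no larger.

For a function $F$ on $\{-1,1\}^n$, let $\nabla_cF$ be half the change in $F$ when coordinate $c$ moves from $-1$ to $1$.

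**Lemma 1.** *Let $T$ be a sign chain and let $\nu_c=\mathbb V(T_c\mid T_{-c})>0$. For every $F$,*
$$\mathbb E[T_dF(T)]=\sum_c\mathbb E[T_cT_d]\,b_c,\qquad b_c=\frac{\mathbb E[\nu_c\nabla_cF]}{\mathbb E[\nu_c]} .$$

The proof, in Appendix A.1, combines the linear conditional means of the Ising chain [13] with Angrist's variance-weighting argument [14].

Apply Lemma 1, given $U$, to the non-decreasing function $F^s(t)=\mathbb E[Y\mid U,T^s=t]$. This gives coefficients $b^s_c\ge0$, which we set to zero at homozygous loci, and
$$D_d=\sum_s\mathbb E\Big[\sum_c h^s_ch^s_dR_{cd}\,b^s_c\Big]. \tag{2}$$
Since $B_c=\sum_s\mathbb E[\mathcal I(Z_c^s=1)\nabla_cF^s]$, we have $B_c>0$ if and only if $\mathbb E[b^m_c+b^p_c]>0$. Under (1), $F^s$ is affine with slopes $b^s_c$, and $B_c=\mathbb E[b^m_c+b^p_c]$. For fixed additive effects, (2) is the linkage bias described in [7].

**Theorem 1.** *Let $\lambda$ be the largest eigenvalue of $R$.*

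*(A) If $\lambda<2$ and some $B_c>0$, then there is a locus $d$ with $B_d>0$ and $D_d>0$. In particular, no trait is masked.*

*(B) If $\lambda\ge2$, there is a population in which the trait $Y=\sum_c\mathcal I(G_c=2)$ has $B_c>0$ and $D_c=0$ for all $c$.*

*(C) If $\lambda>2$, that population can be taken to be a finite union of randomly mating subpopulations. In another such union, $B_c>0$ and $D_c<0$ for all $c$.*

*Proof.* By the Perron–Frobenius theorem, $Rv=\lambda v$ for some $v$ with positive entries summing to 1. Hence
$$v_c-\sum_{d\ne c}R_{cd}v_d=(2-\lambda)v_c. \tag{3}$$

(A) Let $\mathcal C=\{c:B_c>0\}$. Almost surely, $b^s_c=0$ outside $\mathcal C$, and $(h^s_c)^2=1$ whenever $b^s_c>0$. By (2) and (3),
$$\sum_{d\in\mathcal C}v_dD_d\ge(2-\lambda)\sum_{c\in\mathcal C}v_c\,\mathbb E[b^m_c+b^p_c]>0 .$$

(B) Draw a locus $c$ with probability $v_c$. One parent, of random sex, has genotype 2 at $c$ and 0 elsewhere. The other has haplotypes $\{\mathbf 1,\mathbf 0\}$ with probability $\eta$ and $\{\mathbf e_c,\mathbf 1-\mathbf e_c\}$ otherwise, where $\mathbf e_c$ is a unit vector. The trait equals the allele that the second parent transmits at $c$. Therefore $B_d=v_d/2$ and
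$$D_d=\frac{v_d}{2}\big[1+(2\eta-1)(\lambda-1)\big].$$
All signals vanish at $\eta=(\lambda-2)/(2\lambda-2)$.

(C) Let subpopulation $c$ have weight $v_c$ and contain haplotypes $\mathbf e_c$ and $\mathbf 1-\mathbf e_c$ at frequencies $1-\varepsilon$ and $\varepsilon$. A parent is heterozygous at all loci with probability $2\varepsilon(1-\varepsilon)$, and at none otherwise. Averaged over the mate, a heterozygous parent has slope $(1-\varepsilon)/2$ at $c$ and $\varepsilon/2$ elsewhere. Thus every $B_d$ is positive, and (2) and (3) give
$$D_d=2\varepsilon(1-\varepsilon)\big[(2-\lambda)v_d+O(\varepsilon)\big].$$
For small $\varepsilon$, every $D_d$ is negative. A randomly mating subpopulation that is polymorphic only at $d$ adds a positive amount to $D_d$ and nothing to the other signals. Adding one for each $d$, in suitable proportions, makes all signals zero. ∎

Without epistasis, (2) uses only pairwise recombination fractions. In that case Theorem 1 also holds under crossover interference, with $R_{cd}=1-2\theta_{cd}>0$. Parts (B) and (C) do not contradict [1], whose unconfoundedness assumption fails when causal loci have dependent transmissions.

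**Corollary 1.** *Masking is impossible for two loci. For three loci, it is possible if and only if $\rho_1^2+\rho_2^2+3\rho_1^2\rho_2^2\ge1$. It is impossible for every $k$ when all $\theta_i\ge1/3$, and the constant $1/3$ cannot be lowered.*

*Proof.* For $k=2$, $\lambda=1+\rho_1<2$. For $k=3$, $R$ is positive definite with trace 3, so $\lambda\ge2$ exactly when $\det(2I-R)=1-\rho_1^2-\rho_2^2-3\rho_1^2\rho_2^2\le0$. If all $\rho_i\le1/3$, each row sum of $R$ is less than $1+2\sum_{j\ge1}3^{-j}=2$. If all $\rho_i=\rho>1/3$, then $\lambda\ge\mathbf 1^\top R\mathbf 1/k$, which tends to $(1+\rho)/(1-\rho)>2$. ∎

### 2.4 A weighted TMT that cannot be masked

Masking arises from parents in repulsion. We cannot identify these parents, but a weight based on their transmissions removes the negative correlations that they create. The weight uses transmission data, the genetic map, and the allele coding in Assumption 2.

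**Definition 2** (Weighted TMT). *Give each parent the weight*
$$w=\prod_{i=1}^{n-1}\frac{1+\rho_i'\zeta_i}{1-\rho_i'^2}.$$
*The weighted TMT at locus $d$ replaces $X_d$ by $X^w_d=w^mT^m_d+w^pT^p_d$.*

**Theorem 2.** *On every genetic map, $B_d>0$ implies $\mathbb E[X^w_dY]>0$. Without epistasis, $\mathbb E[X^w_dY]\ge B_d$.*

*Proof.* Fix $U$ and one parent, and tilt the law of its transmissions by $w$. The variables $T_1,\zeta_1,\dots,\zeta_{n-1}$ remain independent, and $T_1$ remains uniform.

In repulsion, the $i$th factor of $w$ has mean 1, and $\zeta_i$ has tilted mean 0. In coupling, the factor has mean $(1+\rho_i'^2)/(1-\rho_i'^2)$, and $\zeta_i$ has tilted mean $2\rho_i'/(1+\rho_i'^2)$. The tilted law is therefore a sign chain, and at heterozygous loci
$$\mathbb E[wT_cT_d\mid U]\ge\mathcal I(c=d). \tag{4}$$
Apply Lemma 1 to $F^s$ under the tilted law. All terms are non-negative, and the term $c=d$ is positive unless $\nabla_dF^s\equiv0$. Under (1), the coefficients are the slopes $b^s_c$, so (4) gives the second claim. ∎

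Reversing all of a parent's transmissions preserves $w$ and their distribution. Independent sign changes of the parental terms therefore give an exact test of the hypothesis that $Y(g)$ does not depend on $g$.

The weight has a large variance when the loci are close together. We next show that every test must pay a comparable cost.

### 2.5 Number of trios required by any test

In Sections 2.5 and 2.6, traits take values in $[0,1]$ and satisfy Assumptions 1 and 2 and Equation (1). Let $B=\sum_cB_c$ and fix $0<\tau\le1/4$.

**Definition 3** (Required sample size). *The required sample size is the least $J$ for which some test rejects with probability at most $1/4$ whenever $B=0$ and at least $3/4$ whenever $B\ge\tau$. We denote it by $J_{\rm gt}$, $J_{\rm tr}$ and $J_{\rm ph}$ for genotype, transmission and phased data.*

Clearly $J_{\rm gt}\ge J_{\rm tr}\ge J_{\rm ph}$. Tests may use the map and the allele coding. An unknown coding multiplies our upper bounds by $O(k)$, since one can try all $2^k$ codings and take a majority vote over $O(k)$ independent batches for each. Define
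$$\Lambda=1+\sum_{i=1}^{k-1}\frac{1-\theta_i}{\theta_i},\qquad \Phi=\prod_{i=1}^{k-1}\frac1{\sinh2x_i}=\prod_{i=1}^{k-1}\frac{1-2\theta_i}{2\theta_i(1-\theta_i)} .$$

**Theorem 3.** *On every genetic map,*
$$\text{(A)}\qquad\frac{\Lambda}{8\tau^2}\le J_{\rm ph}\le\Big\lceil\frac{8\Lambda}{\tau^2}\Big\rceil,$$
$$\text{(B)}\qquad\frac{\Phi^2}{4\tau^2}\le J_{\rm tr}\le\Big\lceil\frac{8k^2e^{4L}\Phi^2}{\tau^2}\Big\rceil,$$
$$\text{(C)}\qquad\frac{\Phi^2}{4\tau^2}\le J_{\rm gt}\le\Big\lceil\frac{4^{k+1}e^{4L}\Phi^2}{\tau^2}\Big\rceil .$$
*The upper bound in (B) is attained by summing the weighted TMT over loci.*

The proof uses three lemmas, established in Appendices A.2 to A.4. A *score* is an odd function $\psi$ of one parent's transmissions that is computable from the data and satisfies $\mathbb E[T_c\psi\mid U]\ge1$ at every heterozygous locus, for every $U$.

**Lemma 2.** *(A) If there is a score with $\mathbb E[\psi^2\mid U]\le V$, then $\lceil8V/\tau^2\rceil$ trios suffice.*

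*(B) If a single-trio law with $B\ge\tau$ has $\chi^2$ divergence at most $\epsilon$ from one with $B=0$, then at least $1/(2\epsilon)$ trios are required.*

For a parent heterozygous at all loci and $0\le j<k$, let $P_j$ be the law of $T$ when the first $j$ intervals are in repulsion and the rest are in coupling. Set $P_k=P_{k-1}$. The following identity is the source of the exponential cost.

**Lemma 3.** *Let $a_k=1$ and $a_j=\cosh(2x_j)\prod_{i=j+1}^{k-1}\sinh(2x_i)$ for $1\le j<k$. For every $t\in\{-1,1\}^k$,*
$$\sum_{j=1}^ka_j\,t_jP_j(t)=\Phi^{-1}t_1P_0(t).$$

All coefficients on the left are positive, yet for tightly linked loci the sum is exponentially small.

**Lemma 4.** *Let $\Psi=(Y-\tfrac12)\{\mathcal I(X\ge0)-\mathcal I(X\le0)\}$, with inequalities read coordinatewise. Then $\mathbb E\Psi\ge\frac12B\prod_i\theta_i$, and $\mathbb E\Psi=0$ when $B=0$.*

*Proof of Theorem 3.* **Upper bounds.** For (A), let $\Sigma=\mathbb E[TT^\top\mid U]$ on a parent's heterozygous loci. Phased data determine $\Sigma$, so $\psi=\mathbf 1^\top\Sigma^{-1}T$ is a score. The variables $T_1$ and $T_{i+1}-\sigma_iT_i$ are uncorrelated, with variances $1$ and $1-\sigma_i^2$. Hence
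$$\mathbb E[\psi^2\mid U]=\mathbf 1^\top\Sigma^{-1}\mathbf 1=1+\sum_i\frac{1-\sigma_i}{1+\sigma_i}\le\Lambda. \tag{5}$$

For (B), $\psi=w\sum_dT_d$ is a score by (4). The $i$th factor of $w$ has second moment at most $(1+3\rho_i'^2)/(1-\rho_i'^2)^2$. This expression is at least 1 and increases with $\rho_i'$, so
$$\mathbb E[\psi^2\mid U]\le k^2\prod_{i=1}^{k-1}\frac{4}{(1-\rho_i^2)^2}=k^2e^{4L}\Phi^2 .$$
Lemma 2(A) gives both bounds.

For (C), reject when the sample mean of $\Psi$ in Lemma 4 exceeds $\frac\tau4\prod_i\theta_i$. Since $|\Psi|\le1/2$, Chebyshev's inequality shows that $J\ge16\tau^{-2}\prod_i\theta_i^{-2}$ suffices. Finally, $\theta_i^{-1}\le2e^{2x_i}/\sinh2x_i$.

**Lower bounds.** Let fathers have genotype 0 and mothers genotype 1 at all loci, and write $T=T^m$. For $b\ge0$ with $\sum_cb_c\le1/2$, a dichotomous trait with success probability $\frac12+b^\top T$ satisfies our assumptions. Indeed, take $\gamma=1/2$, $\alpha_c(0)=-b_c$ and $\alpha_c(1)=\alpha_c(2)=b_c$. In each comparison below, the null population has the same parents and $b=0$.

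For (A), place every interval in repulsion. Then (5) holds with equality. The matrix $\Sigma^{-1}$ is tridiagonal with non-negative entries, its off-diagonal entries being $\rho_i/(1-\rho_i^2)$. Take $b=\tau\Sigma^{-1}\mathbf 1/\Lambda$. This gives $B=\tau$ and $\chi^2=4b^\top\Sigma b=4\tau^2/\Lambda$, and Lemma 2(B) applies.

For (B) and (C), let $a_+=\sum_ja_j$, so that $a_+\ge a_{k-1}+a_k\ge2$. Form a population from the following family types:

- With probability $1/2$, the mother has the phase of $P_0$ and $b=0$.
- With probability $a_j/(2a_+)$, she has the phase of $P_j$ and $b=2\tau\mathbf e_j$, for $1\le j\le k$.

Then $B=\tau$. Let $Q\ge P_0/2$ be the marginal law of $T$. By Lemma 3,
$$\mathbb P(T=t,Y=y)=\frac{Q(t)}2+(2y-1)\frac{\tau}{a_+\Phi}\,t_1P_0(t). \tag{6}$$
The null law is $Q(t)/2$, and $(T,Y)$ determines the transmission data. Therefore
$$\chi^2=\frac{4\tau^2}{a_+^2\Phi^2}\sum_t\frac{P_0(t)^2}{Q(t)}\le\frac{2\tau^2}{\Phi^2},$$
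and Lemma 2(B) completes the proof. ∎

The two populations compared in (6) have the same distribution of parental haplotypes. A perfect reference panel for these loci would therefore not remove the lower bound.

Equation (6) also shows how much detection depends on monotonicity. When $\Phi\ge1$, give the first family type the small negative slope $b_1=-2\tau/(a_+\Phi)$. The transmission data then have exactly the null distribution.

### 2.6 A critical recombination fraction

The factor $e^{4L}$ in Theorem 3 leaves open the behavior of long, loosely linked maps. Corollary 1 might suggest that detection becomes hard at $\theta=1/3$. The true threshold is lower.

**Theorem 4.** *Suppose all $\theta_i=\theta$, and let $\theta_*=1-1/\sqrt2\approx0.293$.*

*(A) If $\theta<\theta_*$, then $\sinh2x<1$ and $J_{\rm tr}\ge(\sinh2x)^{-2(k-1)}/(4\tau^2)$.*

*(B) If $\theta>\theta_*$, then $k/(8\tau^2)\le J_{\rm tr}\le C_\theta k/\tau^2$, where $C_\theta$ depends only on $\theta$.*

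The test in (B) counts runs of consecutive heterozygous loci at which a parent transmitted allele 1, and subtracts the corresponding counts for allele 0. Appendix A.5 gives the weights for these runs and proves the following lemma.

**Lemma 5.** *If all $\theta_i\ge\theta>\theta_*$, then transmission data admit a score with $\mathbb E[\psi^2\mid U]\le C'_\theta k$.*

*Proof of Theorem 4.* We have $\sinh2x=(1-\rho^2)/(2\rho)$. This is below 1 exactly when $\rho>\sqrt2-1$, that is, when $\theta<\theta_*$. Part (A) now follows from Theorem 3(B). In (B), the lower bound follows from Theorem 3(A) and $\Lambda\ge k$. The upper bound follows from Lemmas 2 and 5. ∎

For long, equally spaced maps and transmission data there are thus three regimes.

| Recombination fraction | Spacing | Masking of the TMT | Trios needed by the best test |
|---|---|---|---|
| $\theta\ge1/3$ | at least 54.9 cM | impossible | linear in $k$ |
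| $\theta_*<\theta<1/3$ | 44.1 to 54.9 cM | possible | linear in $k$ |
| $\theta<\theta_*$ | below 44.1 cM | possible | exponential in $k$ |

## 3 Numerical Results

The values in this section are computed directly from the formulas above.

### 3.1 Sign reversal at every causal locus

Take three loci with $\theta_1=\theta_2=0.05$. Give each locus the genotype values $(1,2,7)$, proportional to one of the settings simulated in [1]. Use three equally large, randomly mating subpopulations as in the proof of Theorem 1(C), with $\varepsilon=0.1$.

The average effect of a transmitted allele at locus $c$ is $4.6$ in subpopulation $c$ and $1.4$ in the other two. Equation (2) gives
$$\frac{B_d}{\omega_d}=\frac{7.4}3,\qquad\frac{D_d}{\omega_d}=\frac13\Big(7.4-4.6\sum_{c\ne d}R_{cd}\Big).$$
The causal parameter is $+2.47$ at each locus, while the three TMT statistics converge to $-0.16$, $-0.29$ and $-0.16$.

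### 3.2 Phased versus unphased parents

Let all $\theta_i=0.01$ and $\tau=1/4$. In the population used for (6), the trait is then completely determined by one transmitted allele in half of the families. Theorem 3 gives the following bounds.

| Loci | Sufficient with phased parents | Necessary with unphased parents |
|---|---|---|
| 3 | 25,472 | $2.4\times10^{7}$ |
| 4 | 38,144 | $5.8\times10^{10}$ |
| 5 | 50,816 | $1.4\times10^{14}$ |

## 4 Discussion

Monotonicity protects the TMT from masking exactly when $\lambda<2$. Beyond that point, three loci with fixed effects and ordinary population structure can remove or reverse every signal. Reweighting restores the signal, but under tight linkage no analysis of unphased parents can avoid an exponential worst-case sample size. Parental phase is used in [4] to localize causal variants. Our results show that it can also determine whether their existence is detectable in practice.

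These are worst-case statements, and they do not imply that masking is common in humans. The exponential lower bound uses non-random mating and effects that vary with parental phase. It shows that a stronger power guarantee must restrict the population or the heterogeneity of effects. Whether random mating within unobserved subpopulations is a sufficient restriction remains open.

The sample size results assume Haldane's model and no epistasis, although the lower bounds carry over to any larger class of traits. We have not settled the critical case $\theta=\theta_*$ or found the exact threshold for genotype data. For such data, the cost is exponential below $\theta_*$ by Theorem 3(C). It is linear above $1/3$, where $(1-\rho)(1-3\rho)^{-1}\sum_cT_c$ is a score of variance $O(k)$ whose sum over the two parents depends only on $X$.

## Appendices

## A Theory

### A.1 Proof of Lemma 1

Since $T$ has full support, $\Sigma=\mathbb E[TT^\top]$ is invertible and $\nu_c>0$. By the Markov property and sign symmetry, $\mathbb E[T_c\mid T_{-c}]$ is an odd function of at most two signs. Every such function is linear.

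The residual $\xi_c=T_c-\mathbb E[T_c\mid T_{-c}]$ is therefore linear in $T$. It satisfies $\mathbb E[\xi_cT_d]=\mathcal I(c=d)\,\mathbb E\nu_c$, so $\xi_c=(\mathbb E\nu_c)(\Sigma^{-1}T)_c$.

Write $F=\bar F+T_c\nabla_cF$, where neither $\bar F$ nor $\nabla_cF$ depends on $T_c$. Then $\mathbb E[\xi_cF]=\mathbb E[\nu_c\nabla_cF]$. It follows that $\Sigma^{-1}\mathbb E[TF]=b$, as claimed. ∎

### A.2 Proof of Lemma 2

(A) Let $\Psi=(Y-\frac12)(\psi^m+\psi^p)$. Given $U$, the two scores are independent and have mean zero. Hence $\mathbb E\Psi^2\le V/2$. Under (1),
$$\mathbb E\Psi=\sum_s\mathbb E\Big[\sum_cb^s_c\,\mathbb E[T^s_c\psi^s\mid U]\Big].$$
This is at least $B$, and it is zero when $B=0$. Reject when the sample mean of $\Psi$ exceeds $\tau/2$. By Chebyshev's inequality, each error probability is at most $2V/(J\tau^2)$.

(B) This is the standard two-point bound [15]. A successful test requires total variation distance at least $1/2$ between the two $J$-fold laws. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ bound that distance by $\sqrt{J\epsilon/2}$. ∎

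### A.3 Proof of Lemma 3

With $z_i=t_it_{i+1}$ and $j<k$,
$$P_j(t)=2^{-k}\prod_{i\le j}(1-\rho_iz_i)\prod_{i>j}(1+\rho_iz_i).$$
For $\rho=e^{-2x}$, we have $\cosh2x-\rho=\sinh2x$ and $1-\rho\cosh2x=\rho\sinh2x$. Thus, for $z=\pm1$,
$$(\cosh2x+z)(1-\rho z)=\sinh(2x)\,(1+\rho z).$$
Apply this to interval $j$ and multiply by $t_j$ and the remaining factors. For $1\le j<k$, we obtain
$$\sinh(2x_j)\,t_jP_{j-1}=\cosh(2x_j)\,t_jP_j+t_{j+1}P_j .$$
Set $E_j=t_jP_{j-1}\prod_{i=j}^{k-1}\sinh2x_i$. The last display gives $E_j-E_{j+1}=a_jt_jP_j$. Since $E_1=\Phi^{-1}t_1P_0$ and $E_k=a_kt_kP_k$, summing over $j$ proves the lemma. ∎

### A.4 Proof of Lemma 4

Condition on $U$. Reversing both parents' transmissions preserves their law, negates $X$, and sends $G$ to $\bar G=Z^m+Z^p-G$. Under (1),
$$f_U(G)-f_U(\bar G)=2\sum_c(b^m_cT^m_c+b^p_cT^p_c).$$
Here $b^m_c=b^p_c=\{\alpha_{c,U}(2)-\alpha_{c,U}(0)\}/4$ when both parents are heterozygous at $c$. Therefore
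$$\mathbb E[\Psi\mid U]=2\sum_c\mathbb E\big[(b^m_cT^m_c+b^p_cT^p_c)\,\mathcal I(X\ge0)\mid U\big],$$
and every integrand is non-negative. All of them vanish almost surely if $B=0$.

Fix $c$ and consider the following event. The mother transmits allele 1 wherever she is heterozygous. The father transmits allele 1 wherever he alone is heterozygous, and also at $c$ if he is heterozygous there. On this event, $X\ge0$ and the $c$th integrand equals $b^m_c+b^p_c$.

For each parent, join consecutive prescribed loci by edges. The two resulting paths share at most the vertex $c$, so they form a forest. The event has probability at least $\frac14\prod\theta_{dd'}$, where the product is over the edges of this forest.

Extending the forest to a spanning tree on $\{1,\dots,k\}$ can only decrease the product. The path $1,2,\dots,k$ is a minimum spanning tree for the weights $\log\theta_{dd'}$, because $\theta_{dd'}\ge\theta_i$ whenever $d\le i<d'$. The event thus has probability at least $\frac14\prod_i\theta_i$. Summing over $c$ and averaging over $U$ gives the result. ∎

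### A.5 Proof of Lemma 5

**Construction.** Put $q=\sqrt2-1$, $\rho=1-2\theta$ and $r=\theta/(1-\theta)$. The condition $\theta>\theta_*$ gives $\rho<q<r$. We can therefore choose
$$\max\{\rho/q,\;q/r\}\le u<1 .$$
Label a parent's heterozygous loci $1,\dots,n$. All expectations below are conditional on $U$. Define
$$\phi_i=\frac{u\,\mathcal I(\zeta_i=1)}{1-\theta_i'},\qquad\mu_i=\mathbb E\phi_i .$$
In coupling, $\mu_i=u$ and $0\le\sigma_i\le\rho\le qu$. In repulsion, $\mu_i=u\theta_i'/(1-\theta_i')\ge ur\ge q$ and $-q\le\sigma_i\le0$. Whatever the phase,
$$q\le\mu_i\le u,\qquad-\mu_i\le\sigma_i\le q\mu_i. \tag{7}$$

For a window $1\le i\le j\le n$, define the odd function
$$\psi_{ij}=\kappa_i\kappa_j'\,T_i\prod_{l=i}^{j-1}\phi_l ,$$
where $\kappa_1=\kappa_n'=1$ and all other $\kappa_i,\kappa_j'$ equal $1-q$. It can be computed without the phase, and it vanishes unless $T_i=\dots=T_j$.

**Positivity.** Let $m_c=\sum_{i\le j}\mathbb E[T_c\psi_{ij}]$. Define $H_1=1$, $M_1=0$ and
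$$H_{c+1}=(1-q)+\mu_cH_c,\qquad M_{c+1}=\sigma_c\{M_c+(1-q)H_c\}.$$
Equivalently,
$$H_c=\sum_{i\le c}\kappa_i\prod_{l=i}^{c-1}\mu_l,\qquad M_c=(1-q)\sum_{j<c}H_j\prod_{l=j}^{c-1}\sigma_l .$$
Define $H_c'$ and $M_c'$ in the same way from the right end. By independence of the $\zeta_i$, windows containing $c$ contribute $H_cH_c'$ to $m_c$. Windows to its left contribute $M_c$, and windows to its right contribute $M_c'$. Hence
$$m_c=H_cH_c'+M_c+M_c' .$$

Since $\mu_c\ge q$, induction gives $H_c\ge1$. With $K_c=H_c-(1-q)$, we claim that
$$-K_c\le M_c\le qK_c .$$
This holds for $c=1$. If it holds at $c$, then $M_c+(1-q)H_c\in[-qH_c,H_c]$. By (7), multiplication by $\sigma_c$ maps this interval into $[-\mu_cH_c,\,q\mu_cH_c]$. As $\mu_cH_c=K_{c+1}$, the claim holds at $c+1$.

The same bounds apply to the primed quantities, so
$$m_c\ge(H_c-1)(H_c'-1)+1-2q\ge1-2q>0 .$$

**Truncation and variance.** Suppose that $j-i=\ell$ and that $t$ intervals separate the window from $c$. Then $|\mathbb E[T_c\psi_{ij}]|\le u^\ell\rho^t$. Since $\rho<1/2$, all windows with $j-i=\ell$ together contribute at most $(\ell+3)u^\ell$ in absolute value.

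Choose $N$, depending only on $\theta$, so that $\sum_{\ell>N}(\ell+3)u^\ell\le(1-2q)/2$. Then
$$\psi=\frac2{1-2q}\sum_{0\le j-i\le N}\psi_{ij}$$
is a score.

Each retained term is bounded by $2^N$, because $\phi_i\le2$. If two retained windows are separated by $t$ intervals, with $t=0$ when they overlap, independence of the $\zeta_i$ gives $|\mathbb E[\psi_{ij}\psi_{i'j'}]|\le4^N\rho^t$. There are at most $(N+1)n$ retained windows. For each of them, the sum of these bounds over all retained windows is at most a constant depending only on $\theta$. Therefore $\mathbb E\psi^2\le C_\theta'n\le C_\theta'k$. ∎
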